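# Space-Efficient Learning from Adversarially Ordered Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a small-space algorithm can learn from independent samples that an adversary has reordered. Our main result is a characterization that holds for every inference task on a finite family of distributions with bounded likelihood ratios. An algorithm that makes few passes and tolerates every order can be replaced by one that only estimates a few averages and draws a few samples from subsets of its choice. The proof constructs an ordering that hides the source among decoys without changing the multiset of samples. We also show that passes are no substitute for random order. For every constant $a$, there is a family with $O(d)$-bit parameters that can be learned from $\mathrm{poly}(d)$ randomly ordered samples in one pass with $O(d^4)$ bits. In adversarial order, an algorithm with $d^a$ passes and $d^a$ bits needs $2^{\Omega(d)}$ samples for the same family.

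## 1 Introduction

Guha and McGregor [12] proposed measuring a learning algorithm by its memory as well as its sample size. They asked for a characterization of the problems that can be solved without storing the samples. They also asked whether small-space algorithms fail because they must forget, or because the order of the data can be chosen to confuse them.

We address both questions for samples that may have been rearranged, the model of Chang and Kannan [4]. The model is natural because stored data is usually sorted or partitioned before it is analyzed. Two operations are clearly insensitive to such rearrangement: summing a function over the data, and choosing a random item that satisfies a predicate. We show that, for a broad class of problems, these two operations are all that an order-tolerant algorithm can usefully do.

**Data Stream Model:** The source is an unknown member of a known family of at most $2^n$ distributions. Nature draws $m$ independent samples and an adversary permutes them. The algorithm reads the resulting list $p$ times using $s$ bits of memory. We are mainly interested in the case where $n$, $p$ and $s$ are much smaller than $m$, so that a hypothesis fits in memory but the sample does not. For instance, a family with $k$ parameters of $O(\log m)$ bits each has $n=O(k\log m)$.

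**Example 1 (One Biased Group).** *A population consists of $k$ groups of equal size. In one group the labels are slightly correlated with an unknown parity of the features. All other labels are fair coins. In random order we can test the groups one after another and reuse the memory. An adversary can defeat this method. Within an unbiased group, it collects the samples that happen to agree with some parity and presents them together. Then, at every moment, many groups appear biased. Theorem 3 shows that no other small-space method does much better.*

**Related Areas:** Turnstile streaming algorithms can be replaced by linear sketches [15], but that theorem relies on deletions and very long streams. Deterministic streaming algorithms for total symmetric functions can be made mergeable, but the simulation fails for promise problems [7]. Neither result covers the promise that the data is a sample from a known family.

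Steinhardt, Valiant and Wager [20] and Feldman [8] convert statistical query algorithms [14] into small-memory algorithms. Raz [19] began a line of memory lower bounds for learning. It now includes general criteria [10, 18], noisy labels [9], several passes [16, 17] and a partial characterization [11]. Those bounds hold already in random order, so they cannot detect the cost of reordering.

Separations between random and adversarial order are known for selection [13] and for graph problems [21]. In those results, as in the disjointness bounds for frequency moments [1, 3], the hard instance also chooses the contents of the stream. Our adversary cannot do so. Any bias that it creates in one place leaves an opposite bias elsewhere, and the main difficulty is to show that the algorithm cannot exploit this.

**Our Results:** Suppose the likelihood ratios within the family are bounded by a constant, and some task can be solved in adversarial order with $m$ samples, $p$ passes and $s$ bits. We show that the task can be solved with
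$$n\,(ps)^{O(1)}\,2^{O(\sqrt{\log m})}$$
adaptively chosen averages and conditional samples, at inverse-polynomial precision (Theorem 2). Conversely, each such query takes one pass in any order. The last factor is $m^{o(1)}$ whenever the ratios are $m^{o(1)}$, and it is polylogarithmic when the ratios are $1+O(1/\log m)$.

The characterization identifies a single obstruction to learning, which we call a *flat prior*. Under such a prior, no average and almost no individual sample says much about the source. Theorem 1 shows that a suitable order makes the output of every small-space algorithm nearly independent of a source drawn from a flat prior. Flat priors can be easy in random order, which gives the exponential separation in Section 4.

Our results concern memory and samples only. We do not restrict running time, and we have not optimized the exponents.

## 2 Notation and Preliminaries

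All distributions are on a finite set $\mathcal X$ of $b$-bit items. A family $\{D_\theta:\theta\in\Theta\}$ with $|\Theta|\le 2^n$ has *ratio* $\Lambda$ if $D_\theta(x)\le\Lambda D_{\theta'}(x)$ for all $\theta,\theta',x$. We discard points of probability zero. A *task* specifies a set of acceptable answers for each $\theta$.

An *$(m,p,s)$-learner with error $\delta$* makes $p$ passes over $m$ independent samples from $D_\theta$ and keeps $s$ bits between items. Its updates may depend arbitrarily on the pass, the position and a read-only random tape. It must answer acceptably with probability at least $1-\delta$, for every $\theta$ and every randomized ordering rule that does not see the tape. The order is the same in all passes.

A *query learner with tolerance $\tau\le 1/2$* is a randomized algorithm with adaptive access to two queries:

- $\mathrm{Count}(f)$, for $f:\mathcal X\to[0,1]$, returns a number within $\tau$ of $E_{D_\theta}f$. This is a statistical query [14].
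- $\mathrm{Draw}(T)$ returns a fresh sample from $D_\theta(\cdot\mid T)$. The set $T$ must have probability at least $\tau$ under every member of the family. This is a restricted form of conditional sampling [2].

Given $m\ge2$, $p$, $s$ and $\Lambda$, define
$$H=\min_{q\in\{1,2,\dots\}} q\Lambda^q m^{1/q},\qquad K=\lceil C\,p\,s\,H\log m\rceil^2,$$
$$M=mK,\qquad \epsilon=K^{-100},\qquad \sigma=M^{-100},$$
where $C$ is a sufficiently large absolute constant. Constants hidden in error bounds such as $O(1/K)$ do not depend on $C$. We write $q$ for the minimizer, so that
$$\Lambda\le q\Lambda^q\le K,\qquad K^{2q}\ge M,\qquad \log M\le K. \tag{1}$$
Note that $H=2^{O(\sqrt{\log m})}$ for constant $\Lambda$, that $H=m^{o(1)}$ for $\Lambda=m^{o(1)}$, and that $H=O(\log m)$ for $\Lambda=1+O(1/\log m)$.

For a distribution $D_0$, let $E_0$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the expectation, inner product and norm of $L_2(D_0)$.

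**Definition 1 (Flat Priors).** *A prior $\pi$ on $\Theta$ is flat if there is a distribution $D_0$, pointwise within a factor $\Lambda$ of every $D_\theta$, such that $\phi_\theta=D_\theta/D_0-1$ satisfies:*

1. *$E_{\theta\sim\pi}|\langle f,\phi_\theta\rangle|\le\sigma\|f\|$ for every function $f$.*
2. *The set $T_0=\{x:E_{\theta\sim\pi}|\phi_\theta(x)|>\epsilon\}$ has $D_0(T_0)\le\sigma^2$.*

We write $z_+=\max\{z,0\}$ and use the identity $\mathrm{TV}(P,P')=E_{P'}(1-P/P')_+$. A *Poisson stream* with intensity measure $\rho$ has a Poisson length of mean $\rho(\mathcal X)$ and independent items with law proportional to $\rho$. We write $P(F;\rho)$ for the probability that it lies in a set $F$. Two Poisson streams are within variational distance $\sum_x|\rho(x)-\rho'(x)|$.

## 3 Learning in Adversarial Order

Our ordering divides the stream into blocks. Each block looks as though it came from many sources at once, and only the true source occurs in every block. If the blocks were unrelated, finding that source would be a multi-party disjointness problem. They are related, because the decoys in each block must be paid for by the other blocks. We spread this correction thinly and prove that the algorithm can use it only for the few decoys that it has carried across a block boundary.

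### 3.1 Weak Signals

The first lemma says that a weak random perturbation rarely makes a small-space event noticeably less likely, even if the event is exponentially rare. Truncating likelihoods along a branching program is standard [10]. The device of following the mass of a fixed set of hypotheses also appears in [6].

**Lemma 1.** *Let $\rho$ have total mass at most $M$. Let $F$ be recognized by a deterministic one-pass automaton with $2^K$ states, and suppose $P(F;\rho)\ge e^{-2K}$. Let $u$ be a random function on $\mathcal X$ such that:*

*(a) $|u(x)|\le 1/(24K)$ always;*

*(b) $E|u(x)|\le\epsilon'$ for every $x$;*

*(c) $E\,|\sum_x f(x)u(x)\rho(x)|\le\sigma'$ for every fixed $f$ with $|f|\le1$.*

*Then*
$$E\left(1-\frac{P(F;(1+u)\rho)}{P(F;\rho)}\right)_+=O(K\epsilon'+M^2\sigma'+e^{-K}).$$

*Proof.* Add a blank symbol, ignored by the automaton and with $u=0$, to make the mass exactly $M$. Fix a length $h\le5M$. Let $x_1,\dots,x_h$ be independent with law $\rho/M$, independently of $u$, and let $v_0,\dots,v_h$ be the states visited. We regard states at different times as distinct.

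Proceeding forward in time, let $\mathcal E_v$ be the event of reaching $v$ with all earlier states live. Call $v$ *live* if $\Pr[\mathcal E_v]\ge e^{-6K}$. Put $Y_{v_0}=L_{v_0}=1$, and put $L_v=0$ if $v$ is not live. For a live state $v$ at time $j\ge1$, define the following functions of $u$:
$$Y_v=E_x[L_{v_{j-1}}(1+u(x_j))\mid\mathcal E_v],\qquad L_v=Y_v\cdot 1[Y_v\le2].$$
By induction,
$$\Pr[\mathcal E_v]\,Y_v\le E_x\Big[1_{\mathcal E_v}\prod_{i\le j}(1+u(x_i))\Big]. \tag{2}$$
Given $\mathcal E_v$ and $v_i$, the first $i$ items have their law conditioned on $\mathcal E_{v_i}$. Hence the recursion telescopes:
$$Y_v=1+E_x\Big[\sum_{i\le j}L_{v_{i-1}}u(x_i)-\sum_{i<j}(Y_{v_i}-L_{v_i})\ \Big|\ \mathcal E_v\Big]. \tag{3}$$

Let $B$ be any event depending only on $u$, and put $\xi_i=|E_u[1_BL_{v_{i-1}}u(x_i)]|$. By (a) and (b),
$$\xi_i\le\gamma:=2\min\{\Pr[B]/(24K),\ \epsilon'\}.$$
Applying (c) with $f$ equal to the sign of the expression inside $\xi_i$ gives $E[\xi_i\mid x_1,\dots,x_{i-1}]\le2\sigma'$. For $\gamma>0$ it follows that $E\exp(\sum_i\xi_i/\gamma)\le\exp(4h\sigma'/\gamma)$. Jensen's inequality then gives, for live $v$,
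$$E\Big[\sum_i\xi_i\ \Big|\ \mathcal E_v\Big]\le6K\gamma+4h\sigma'. \tag{4}$$
This bound is trivial when $\gamma=0$.

First take $B=\{Y_v>2\}$ and $y=E_u[Y_v-L_v]=E_u[1_BY_v]$. Since $\Pr[B]\le y/2$, Eq. 3 and 4 give
$$y\le\tfrac32\Pr[B]+4h\sigma'\le\tfrac34y+4h\sigma'.$$
Thus $y\le16h\sigma'$ at every live state. Next take $B=\{Y_v<1\}$ to obtain
$$E_u(1-Y_v)_+\le12K\epsilon'+4h\sigma'+16h^2\sigma'. \tag{5}$$

The probability of meeting a state that is not live is at most $5M2^Ke^{-6K}\le e^{-3K}$. The probability that the Poisson length exceeds $5M$ is also at most $e^{-3K}$. Together these are at most a $2e^{-K}$ fraction of $P(F;\rho)$.

The likelihood ratio of the two Poisson streams is $e^{-z}\prod_i(1+u(x_i))$, where $z=\sum_xu(x)\rho(x)$ and $E|z|\le\sigma'$. Sum Eq. 2 and 5 over lengths and live accepting states, and use $(1-e^{-z}r)_+\le|z|+(1-r)_+$ for $r\ge0$. □

### 3.2 The Ordering

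Fix a flat prior $\pi$ and restrict $\Theta$ to its support. In this subsection and the next, redefine $\phi_\theta$ to be zero on $T_0$. Then $1+\phi_\theta>0$, and for all $x$ and $f$,
$$|\phi_\theta(x)|\le\Lambda-1,\qquad E_\theta|\phi_\theta(x)|\le\epsilon,\qquad E_\theta|\langle f,\phi_\theta\rangle|\le\Lambda\sigma\|f\|. \tag{6}$$

Let $t=K^4$, $N=K^{14}$ and $\eta=K/(t-1)$. Consider a $t\times N$ array with entries in $\Theta$, and let $\phi_c$ be the function belonging to the entry in cell $c$. For a set $U$ of cells, let $U_i$ be its part in row $i$ and let $U_{-i}$ be the rest. Define the following functions on $\mathcal X$:
$$\phi_U=\prod_{c\in U}\phi_c,\qquad\Phi_U=\prod_{c\in U}(1+|\phi_c|),\qquad G_i^U=\prod_{c\in U_i}(1+\phi_c).$$
We write $G_i$ for the product over the whole of row $i$.

The factor $G_i^U$ plants decoys in block $i$. We balance it by a correction that does not involve row $i$. This is essential, since otherwise an algorithm could distinguish the decoys from the true source within a single block.

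Let $\alpha_r=(-1)^r/\binom{t-1}{r}$ for $0\le r\le t-2$, and let $\alpha_r=0$ otherwise. Let $r(V)$ be the number of rows that $V$ meets, and put
$$\kappa_i^U=\sum_{V\subseteq U_{-i}}\alpha_{r(V)}\phi_V,\qquad\hat\kappa_i^U=1+(\kappa_i^U-1)\min\{1,K/\Phi_{U_{-i}}\}.$$
The ordering is given in Fig. 1. It does not need to know the source.

> **Algorithm** *Decoy-Order*
>
> 1. Mark one uniformly random cell in each row. Let $W$ be the set of unmarked cells.
> 2. Fill the cells of $W$ with independent draws from $\pi$.
> 3. Independently give each sample $x$ a label $i\in[t]$ with probability proportional to $G_i^W(x)\,\hat\kappa_i^W(x)$.
> 4. Sort the samples by label, breaking ties at random. The samples with label $i$ form block $i$.

Figure 1: An ordering that hides the source among decoys.

**Lemma 2.** *At every point $x$, and for all sets of cells $U\subseteq U'$:*

1. *$|\hat\kappa_i^U-1|\le\eta$ and $|\hat\kappa_i^U-\kappa_i^U|\le\Phi_U\cdot1[\Phi_U>K]$.*
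2. *If $\Phi_U\le K$, then $|t^{-1}\sum_iG_i^U\hat\kappa_i^U-1|\le2^{-t}$.*
3. *$|\hat\kappa_i^{U'}/\hat\kappa_i^U-1|\le\min\{3\eta,\ \Phi_{(U'\setminus U)_{-i}}-1\}$.*

*Proof.* For $r\ge1$ we have $|\alpha_r|\le1/(t-1)$. Hence $|\kappa_i^U-1|\le\Phi_{U_{-i}}/(t-1)$, which gives part 1.

For part 2, note that $\hat\kappa_i^U=\kappa_i^U$. Let $g_i=G_i^U-1$ and $g_B=\prod_{i\in B}g_i$. Then $\kappa_i^U=\sum_{B\not\ni i}\alpha_{|B|}g_B$, so
$$\sum_iG_i^U\kappa_i^U=\sum_{B\subseteq[t]}\big((t-|B|)\alpha_{|B|}+|B|\alpha_{|B|-1}\big)g_B.$$
The coefficient is $t$ for $B=\emptyset$, is $\pm1$ for $|B|=t-1$, and is zero otherwise. Since $\sum_i|g_i|\le\Phi_U\le K$, the AM–GM inequality bounds each of the $t$ non-constant terms by $\eta^{t-1}\le2^{-t}$.

For part 3, the bound $3\eta$ follows from part 1. Write $\Phi=\Phi_{U_{-i}}$, $\Psi=\Phi_{(U'\setminus U)_{-i}}$ and $\chi(z)=\min\{1,K/z\}$. We have
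$$|\kappa_i^{U'}-\kappa_i^U|\le\frac{\Phi(\Psi-1)}{t-1},\qquad \frac{\chi(\Phi)}{\Psi}\le\chi(\Phi\Psi)\le\chi(\Phi),\qquad\Phi\chi(\Phi)\le K.$$
Together these give $|\hat\kappa_i^{U'}-\hat\kappa_i^U|\le2\eta(\Psi-1)$. Now divide by $\hat\kappa_i^U\ge1-\eta$. □

For the analysis, draw the true source $\theta$ from $\pi$ and write it in every marked cell. We call the result the *planted array*. Define
$$\rho_i^U=(M/t)\,D_0\,G_i\,\hat\kappa_i^U,\qquad\beta=E_0\big[\Phi_W^2\cdot1[\Phi_W>K]\big].$$

**Lemma 3.** *We have $E\beta\le2M^{-30}$. Suppose Decoy-Order is applied to a Poisson number of samples from $D_\theta$, with mean $M$. Given the planted array and its marks, the blocks are within expected variational distance $O(1/K)$ of independent Poisson streams with intensities $\rho_1^W,\dots,\rho_t^W$.*

*Proof.* Let $r=62q$. By Eq. 1 and 6, for every $x$,
$$E\,\Phi_W(x)^r\le(1+r\Lambda^r\epsilon)^{tN}\le(1+62K^{-38})^{K^{18}}\le2.$$
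Hence $E\beta\le2K^{2-r}\le2M^{-30}$.

By Poisson splitting, the blocks are independent Poisson streams with intensities $MD_\theta G_i^W\hat\kappa_i^W/\sum_jG_j^W\hat\kappa_j^W$. Outside $T_0$ we have $D_\theta G_i^W=D_0G_i$. By Lemma 2, the total $L_1$ difference between these intensities and the $\rho_i^W$ is at most $M\Lambda(\sigma^2+2^{-t}+2\beta)$. Its expectation is $O(1/K)$. □

### 3.3 Flat Priors Are Hard

For Lemmas 4 and 5, fix a deterministic algorithm $\mathcal A$ with $p'$ passes and $s'$ bits, where $p's'\le K$. Any position counter is included in its memory. Its *transcript* is the list of its $p't$ states at the ends of the blocks.

We compare $\mathcal A$ with the protocol in Fig. 2. Player $i$ holds row $i$, and uses a correction computed only from the cells that have been made public. All the intensities $\rho_i^U$ have full support, so the conditional distributions in the protocol are well defined.

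> **Protocol** *Expose*
>
> 1. $U\leftarrow\emptyset$.
> 2. **for** each pass $a\in[p']$ and, within it, each block $i\in[t]$ **do** steps 3 and 4:
> 3. Player $i$ imagines that block $i$ is a Poisson stream of intensity $\rho_i^U$, conditioned on agreeing with the entry and exit states of the earlier passes. Given the current entry state, the player samples the exit state of $\mathcal A$ and announces it.
> 4. Player $i$ reveals some cells of row $i$, by the rule in the proof of Lemma 4. These cells are added to $U$.

Figure 2: A communication protocol that imitates $\mathcal A$.

The *history* is everything announced or revealed. The *planted run* uses the planted array. The *reference run* uses an array of independent draws from $\pi$, independent of $\theta$ and the marks.

In the planted run, let $\mathcal H_{i,a}$ consist of $\theta$, the marks, row $i$, and the history up to and including player $i$'s announcement in pass $a$. Call $\mathcal H_{i,a}$ *regular* if:

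- no marked cell has been revealed; and
- given $\mathcal H_{i,a}$, the entries in any set $V$ of unrevealed, unmarked cells outside row $i$ have density at most $8^{|V|}$ with respect to $\pi^V$.

**Lemma 4.** *There is a deterministic rule for step 4 with the following properties.*

1. *The joint laws of $\theta$, the marks and the history in the two runs are within distance $O(1/K)$.*
2. *With probability $1-O(1/K)$, the planted run reveals no marked cell and every $\mathcal H_{i,a}$ is regular.*

*Proof.* We use a weighted form of the density-restoring partition of Göös, Pitassi and Watson [5]. In the reference run, the rows are independent given the history. The unrevealed cells of a row have density $w/Ew$ with respect to independent draws from $\pi$. Here $w\in[0,1]$ is the probability, as a function of these cells, that the player behaves as recorded. Let $\Delta=\log(1/Ew)$, and let $k$ be the number of revealed cells in the row. An announcement increases $\Delta$ by at most $s'$ in expectation.

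After each announcement, partition the possible rows as follows. Choose a maximal set $V$, possibly empty, for which some value $z$ has current probability at least $2^{|V|}\pi^V(z)$. The rows taking the value $z$ on $V$ form one part. Remove this part, renormalize, and repeat. The player names the part containing its row, and so reveals the corresponding $V$ and $z$.

By maximality, every set $V'$ of cells that remain unrevealed has density at most $2^{|V'|}$ within the part. If a fraction $y$ of the weight remained when the part was chosen, then $\Delta+k$ increases by at most $\log(1/y)$. The expectation of this increase is at most $\int_0^1\log(1/y)\,dy<2$. Hence $E[\Delta+k]\le p'(s'+2)\le3K$ at all times.

Let $d_c$ be the density, with respect to $\pi$, of cell $c$ given the reference history. The relative entropies of the unrevealed cells of a row sum to at most $\Delta$. Let $c_i$ be the marked cell of row $i$. In the reference run it is uniform and independent of the history, so Pinsker's inequality gives
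$$\Pr[c_i\text{ is revealed}]+E(1-d_{c_i}(\theta))_+=O(\sqrt{K/N}). \tag{7}$$

The likelihood ratio of the planted run to the reference run, on $\theta$, the marks and the history, is $\prod_id_{c_i}(\theta)$. Their distance is therefore $O(t\sqrt{K/N})$, which proves part 1.

Each row is updated $p'$ times. By Eq. 7 and part 1, except with probability $O(p't\sqrt{K/N})=O(1/K)$, every marked cell in the planted run stays unrevealed and has $d_{c_i}(\theta)\ge1/2$ after each update. In the planted run the rows are again conditionally independent. Row $i$ has its reference law conditioned on $c_i$ containing $\theta$. A non-empty set $V$ of other unrevealed cells in that row thus has density at most $2^{|V|+1}/(1/2)\le8^{|V|}$. Multiplying over rows proves part 2. □

**Lemma 5.** *Run $\mathcal A$ on independent Poisson blocks with intensities $\rho_i^W$. The joint law of $\theta$ and its transcript is within distance $O(1/K)$ of that in the planted run.*

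*Proof.* Let $F_{i,a}$ be the set of contents of block $i$ that agree with the transcript in passes $1,\dots,a$. It is recognized with $2^K$ states by simulating these passes side by side. Let $U(i,a)$ be the revealed set just before player $i$ speaks in pass $a$, and put $U(i,p'+1)=W$.

Given the array, the revealed sets are determined by the transcript. Player $i$'s announcement in pass $a$ has probability
$$P(F_{i,a};\rho_i^{U(i,a)})\,/\,P(F_{i,a-1};\rho_i^{U(i,a)}). \tag{8}$$
The algorithm produces the same transcript with probability $\prod_iP(F_{i,p'};\rho_i^W)$. Hence the likelihood ratio of the algorithm to the protocol is $\prod_{i,a}R_{i,a}$, where
$$R_{i,a}=P(F_{i,a};\rho_i^{U(i,a+1)})\,/\,P(F_{i,a};\rho_i^{U(i,a)}).$$
There are at most $K^5$ factors. It suffices to show that, with probability $1-O(1/K)$ in the planted run, all of them are at least $1-K^{-6}$.

Fix $i$ and $a$, and write $U=U(i,a)$ and $U'=U(i,a+1)\cap W$. Call $\mathcal H_{i,a}$ *good* if it is regular and
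$$E[\beta\mid\mathcal H_{i,a}]\le M^{-20},\qquad P(F_{i,a};\rho_i^U)\ge e^{-2K}.$$
Condition on a good $\mathcal H_{i,a}$. This fixes $F_{i,a}$ and $\rho_i^U$, and ensures $U\subseteq U'$. We apply Lemma 1 with $u=\hat\kappa_i^{U'}/\hat\kappa_i^U-1$.

Since $G_i\Phi_{U_{-i}}\le\Lambda\Phi_W$ and $\|\Phi_W\|^2\le K^2+\beta$, we have
$$\|G_i\Phi_{U_{-i}}\|\le2K^2. \tag{9}$$
In particular, $\rho_i^U$ has mass at most $M$. Condition (a) holds because $3\eta\le1/(24K)$. Lemma 2, regularity and Eq. 6 give condition (b):
$$E|u(x)|\le\sum_{\emptyset\ne V\subseteq(W\setminus U)_{-i}}E|\phi_V(x)|\le(1+8\epsilon)^{tN}-1\le K^{-80}.$$

For condition (c), fix $|f|\le1$. We must bound $(M/t)\,E|\langle fG_i,\hat\kappa_i^{U'}-\hat\kappa_i^U\rangle|$. By Lemma 2, removing the hats changes the inner product by at most $2\Lambda\beta$. Moreover,
$$\kappa_i^{U'}-\kappa_i^U=\sum_{\emptyset\ne V\subseteq(U'\setminus U)_{-i}}h_V\phi_V,\qquad h_V=\sum_{V'\subseteq U_{-i}}\alpha_{r(V\cup V')}\phi_{V'}.$$
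Each $h_V$ is fixed by the conditioning and satisfies $|h_V|\le\Phi_{U_{-i}}$.

We take absolute values term by term and extend the sum to all non-empty $V\subseteq(W\setminus U)_{-i}$. This removes the dependence on the adaptively chosen set $U'$. For each $V$, pass to independent entries at a cost of $8^{|V|}$. Apply the last inequality of Eq. 6 to one cell of $V$, and apply $E\phi_c(x)^2\le\Lambda\epsilon$ to the others. With Eq. 9, this gives
$$E|\langle fG_ih_V,\phi_V\rangle|\le8^{|V|}\cdot\Lambda\sigma\cdot(\Lambda\epsilon)^{(|V|-1)/2}\cdot2K^2.$$
There are at most $K^{18r}$ sets of size $r$, so the sum is $O(K^{21}\sigma)$. Thus (c) holds with $\sigma'=M^{-17}$.

Lemma 1 and Markov's inequality now show that $P(F_{i,a};\rho_i^{U'})/P(F_{i,a};\rho_i^U)<1-K^{-6}$ with conditional probability $O(K^{-9})$. When no marked cell is revealed, this ratio equals $R_{i,a}$.

By a union bound, all of the following hold with probability $1-O(1/K)$:

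- The conclusion of Lemma 4, part 2, holds.
- Every $E[\beta\mid\mathcal H_{i,a}]$ is at most $M^{-20}$. This uses Lemma 3.
- Every good $\mathcal H_{i,a}$ has $R_{i,a}\ge1-K^{-6}$.
- For all $i$ and $a$, the product $\Pi_{i,a}$ of player $i$'s first $a$ probabilities in Eq. 8 is at least $2e^{-2K}$. This uses $E[1/\Pi_{i,a}]\le2^{as'}\le2^K$.

Finally, $P(F_{i,a};\rho_i^{U(i,a)})=\Pi_{i,a}\prod_{a'<a}R_{i,a'}$. On the event above, induction on $a$ shows that this quantity is at least $e^{-2K}$. Hence every $\mathcal H_{i,a}$ is good and every $R_{i,a}$ is at least $1-K^{-6}$. □

**Theorem 1 (The *Decoy-Order* Algorithm).** *Let $\pi$ be flat, and let Decoy-Order arrange $m$ samples from $D_\theta$. For every $p$-pass, $s$-bit algorithm, there is a distribution $\nu$ such that the law $\nu_\theta$ of its output satisfies*
$$E_{\theta\sim\pi}\mathrm{TV}(\nu_\theta,\nu)\le1/100.$$

*Proof.* Take a Poisson number of samples with mean $M$. Use an extra pass to count them, and give up unless the count lies in $[m,2M]$. This happens with probability $O(1/K)$. Otherwise, use the tape to select $m$ uniformly random positions, and run the given algorithm on those positions. It then sees exactly $m$ independent samples arranged by *Decoy-Order*.

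The new algorithm has $p'=p+1$ and $s'=s+O(\log M)$, so $p's'\le K$. Fix its tape. By Lemmas 3, 5 and 4, the joint law of $\theta$ and the transcript is within $O(1/K)$ of that in the reference run, where they are independent. Average over the tape and take $C$ large. □

### 3.4 The Characterization

We now show that a prior either admits an informative query or is essentially flat. Information is measured in nats.

**Lemma 6.** *There is a $w=M^{-O(1)}$ such that every prior $\pi$ satisfies at least one of the following.*

1. *Some $f:\mathcal X\to[0,1]$ has $|E_{D_\theta}f-E_{D_{\theta'}}f|>w$ with probability at least $1/400$, for independent $\theta,\theta'\sim\pi$.*
2. *Some set $T$ has $D_\theta(T)\ge\sigma^2/\Lambda$ for all $\theta$, and a sample from $D_\theta(\cdot\mid T)$ has mutual information at least $\epsilon^2/10$ with $\theta$.*
3. *Some set $B$ has $\pi(B)\ge99/100$, and $\pi(\cdot\mid B)$ is flat.*

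*Proof.* Let $\mu=E_\pi D_\theta$, $f_\theta=D_\theta/\mu\in[0,\Lambda]$ and $r=\sigma^4/(6\Lambda)$. Define the pseudometric
$$d(\theta,\theta')=E_{\zeta\sim\pi}|E_{D_\theta}f_\zeta-E_{D_{\theta'}}f_\zeta|.$$

Suppose first that $d(\theta,\theta')>r$ with probability at least $1/100$. Let $k=\lceil2\Lambda/r\rceil$. Draw $\zeta_1,\dots,\zeta_k$ from $\pi$, choose random signs, and set $f=\frac12+\frac1{2k\Lambda}\sum_j\pm f_{\zeta_j}$. For a pair at distance more than $r$, each $f_{\zeta_j}$ has a gap in expectation above $r/2$ with probability at least $r/(2\Lambda)$. So one of them does with probability at least $1/2$. The signed sum then has a gap above $r/2$ with probability at least $1/2$. Hence some $f$ satisfies case 1 with $w=r/(4k\Lambda)$.

Otherwise, some ball $B$ of radius $r$ has $\pi(B)\ge99/100$. Let $\pi'=\pi(\cdot\mid B)$, $D_0=E_{\pi'}D_\theta$ and $g_\theta=(D_\theta-D_0)/\mu$. For $\theta\in B$, the triangle inequality gives $E_{\zeta\sim\pi'}|E_\mu[g_\theta f_\zeta]|\le3r$. Consequently $E_{\theta,\zeta\sim\pi'}|E_\mu[g_\theta g_\zeta]|\le6r$. For any $f$ and suitable signs $e_\theta$, Cauchy–Schwarz now gives
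$$E_{\pi'}|E_{D_\theta}f-E_0f|=E_\mu\big[f\cdot E_{\pi'}[e_\theta g_\theta]\big]\le\sqrt{6r\,E_\mu f^2}\le\sigma^2\|f\|. \tag{10}$$
This implies the first condition of flatness for $\pi'$. If $D_0(T_0)\le\sigma^2$, we are in case 3.

If not, Eq. 10 gives $E_{\pi'}|D_\theta(T_0)/D_0(T_0)-1|\le\sigma$. By the definition of $T_0$, the vectors $D_\theta1_{T_0}/D_0(T_0)$ have average $L_1$ distance more than $\epsilon$ from their mean. Hence the distributions $D_\theta(\cdot\mid T_0)$ have average $L_1$ distance at least $\epsilon-2\sigma\ge\epsilon/2$ from theirs. By Pinsker's inequality, the mutual information is at least $\epsilon^2/8$ under $\pi'$. It is therefore at least $\pi(B)\epsilon^2/8$ under $\pi$, and we are in case 2. □

**Theorem 2 (Counting and Drawing Suffice).** *Consider any task on a family of at most $2^n$ distributions with ratio $\Lambda$. Each of the following statements implies the next.*

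1. *There is an $(m,p,s)$-learner with error $\delta$.*
2. *For every flat prior, some fixed answer is acceptable with probability at least $1-\delta-1/100$.*
3. *There is a query learner with error $\delta+1/20$ that makes $nK^{O(1)}$ queries with tolerance $(nM)^{-O(1)}$.*

*Conversely, a query learner with $Q$ queries, tolerance $\tau$ and error $\delta$ gives an $(m,p,s)$-learner with error $\delta+1/20$, where*
$$m=(Q/\tau)^{O(1)},\qquad p=Q,\qquad s=O(Q(b+\log m)).$$

*Proof.* By Theorem 1, statement 1 implies that a draw from $\nu$ is acceptable with probability at least $1-\delta-1/100$. This gives statement 2.

Assume statement 2. Fix an arbitrary prior, and suppose for now that Count is exact. The learner repeatedly applies Lemma 6 to its current posterior:

- In case 3, it stops and gives the answer most likely to be acceptable. Its conditional error is at most $\delta+2/100$.
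- Otherwise, in case 2, it asks $\mathrm{Draw}(T)$.
- Otherwise, it asks $\mathrm{Count}(f)$ and records only the cell containing the answer in a randomly shifted grid of width $w$.

For every shift, the recorded cell has collision probability at most $1-1/400$, and hence entropy at least $1/400$. So every query yields at least $\epsilon^2/10$ nats about $\theta$. The total information is at most $n$. Therefore the learner stops within $Q=\lceil1000n/\epsilon^2\rceil$ queries except with probability $1/100$, and we cut it off there.

Set $\tau=\min\{\sigma^2/\Lambda,\ w/(200Q)\}$. Except with probability $1/100$, no exact answer is within $\tau$ of a grid point. Inexact answers then have no effect. Thus, for every prior, some learner has average error at most $\delta+4/100$ against the worst permitted answers. Since $\Theta$ is finite, the minimax theorem gives a mixture of such learners with error at most $\delta+1/20$ for every $\theta$.

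For the converse, use one pass per query. Let $m_0=O(\tau^{-2}\log(2Q))$ and $m=100(Qm_0)^2$. In each pass, select $m_0$ uniformly random positions. Answer Count by averaging over the selected items. Answer Draw by reservoir sampling among the selected items that lie in $T$.

Whatever the order, each selection is a uniformly random subset of the samples. The selections are disjoint with probability at least $99/100$, and then they are independent samples from the source. By Hoeffding's inequality, with probability at least $99/100$ every average is accurate and every Draw finds an item. The algorithm stores only the answers and a few counters. □

**Remark:** The algorithm obtained in the converse works even if the order changes between passes. Its queries can also be answered when the samples are split arbitrarily among machines, with each machine returning one item and $O(\log m)$ further bits per query. So, at the overhead in Theorem 2, tolerance of one fixed adversarial order implies both of these stronger properties.

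### 3.5 Unbounded Likelihood Ratios

Some dependence on $\Lambda$ is necessary in Theorem 2. Let $\gamma$ be small, and let $\mathbb F$ be a field of size $P=2^{\lceil\log^2(1/\gamma)\rceil}$. The source produces a uniform point of an unknown non-vertical line in $\mathbb F^2$ with probability $\gamma$. Otherwise it produces a uniform point of $\mathbb F^2$. The task is to find the line.

One pass, $O(\log P)$ bits and $m=O(\gamma^{-5})$ samples suffice in any order. Divide the stream into windows of length $L=\lceil8/\gamma\rceil$, and test one random triple in each window for collinearity. With high probability at least $\gamma m/2$ samples come from the line, so at least $\gamma m/(4L)$ windows contain three of them. Each such window succeeds with probability at least $L^{-3}$. Repeated points and false collinear triples occur anywhere in the sample with probability $O(m^3/P)$.

Now run a query learner against the uniform distribution, and choose the line at random. By pairwise independence, the average of a fixed $[0,1]$-valued function over the line is within $\tau$ of its uniform average, except with probability $1/(P\tau^2)$. In that case the uniform answer to Count is permitted. The answer to Draw is also within distance $4\gamma$ of the uniform answer, since its set has uniform measure at least $\tau$. For $\tau=\gamma^{O(1)}$, the learner therefore needs $\Omega(1/\gamma)=m^{\Omega(1)}$ queries, although $n$, $p$ and $s$ are polylogarithmic in $m$.

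## 4 The Value of Random Order

A query learner can be run in one pass over a randomly ordered stream, using a new segment for each query. We now show that random order allows strictly more.

We make Example 1 precise. A sample is a triple $(i,z,y)\in[k]\times\{0,1\}^d\times\{-1,1\}$. The parameter is $\theta=(j,v)\in[k]\times\{0,1\}^d$, and the task is to find it. The density of $D_\theta$ with respect to the uniform distribution is $1+\phi_\theta$, where
$$\phi_\theta(i,z,y)=d^{-1}\cdot1[i=j]\cdot y\,(-1)^{v\cdot z}.$$

**Theorem 3.** *Let $2\le k\le2^{d/4}$. In random order, $\theta$ can be found with probability $9/10$ in one pass, using $O(d^4)$ bits and $O(k^2d^3)$ samples. In adversarial order, every $(m,p,s)$-learner with error at most $9/10$ and $m\le2^{d/400}$ satisfies*
$$ps=\Omega(k^{1/200}/d^2).$$

*Proof.* In random order, consider the groups in turn. For group $i$, store its next $cd^3$ samples, where $c$ is a large constant. Output $(i,v)$ if the average of $y(-1)^{v\cdot z}$ exceeds $1/(2d)$ for some $v$. Otherwise discard the samples and continue. The true pair has mean $1/d$ and every other pair has mean zero. Hoeffding's inequality and a union bound over at most $2^{2d}$ pairs prove correctness. The expected number of samples read is at most $ck^2d^3$, and we stop after a sufficiently large constant multiple of this number.

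For the lower bound, the family has ratio $\Lambda=(d+1)/(d-1)$. Taking $q=d$ in the definition of $H$ gives $H=O(d)$, and so $K=O((psd^2)^2)$. Suppose $K^{100}\le k$, and let $\pi$ and $D_0$ be uniform.

For every $x$ we have $E_\theta|\phi_\theta(x)|=1/(kd)\le\epsilon$, so $T_0$ is empty. The functions $\phi_\theta$ are orthogonal and have norm at most one. Since $(mK)^{100}\le2^{d/2}$, Bessel's inequality gives
$$E_\theta|\langle f,\phi_\theta\rangle|\le2^{-d/2}\|f\|\le\sigma\|f\|.$$
Thus $\pi$ is flat. By Theorem 1, the learner succeeds with probability at most $1/100+1/(k2^d)<1/10$, a contradiction. Hence $K^{100}>k$. □

For any constant $a$, taking $k=d^{200(a+a+3)}$ and $d$ large gives the comparison in Table 1. The adversarial-order algorithm may have far more memory than the random-order algorithm, so its failure is due to the order.

| Order | Passes | Space | Samples |
|---|---|---|---|
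| Random | $1$ | $O(d^4)$ | $\mathrm{poly}(d)$ suffice |
| Adversarial | $d^a$ | $d^a$ | $2^{\Omega(d)}$ are necessary |

Table 1: The same family under the two orders.

## 5 Conclusions

For finite families with bounded likelihood ratios, we characterized small-space learning in adversarial order, up to the overheads in Theorem 2. Averages and conditional samples suffice, and flat priors are the only obstruction. Random order additionally lets an algorithm try many possibilities in succession, and a few passes cannot replace this ability.

Three questions remain. Can the factor $2^{O(\sqrt{\log m})}$ be made polylogarithmic for all constant ratios? Which further operations are needed when the ratios are large, as in Section 3.5? Is there a version of the characterization that preserves running time?
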